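# On the Worst-Case Computation and Number of Strong Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong Nash equilibrium (SNE) is a strategy profile from which no coalition can deviate to the benefit of all its members. Deciding whether one exists is known to be hard, but the time this requires has not been determined. For strategic-form games with $n\ge3$ agents and $m\ge2$ actions per agent, we show that an SNE can be found, or shown not to exist, in time $(n+m)^{O(n^2m\min\{n,m\})}$ times a polynomial in the input length. Under the Exponential Time Hypothesis (ETH), this is optimal up to the constant in the exponent. Unconditionally, the largest finite number of SNEs in such a game is $(n+m)^{\Theta(n^2m\min\{n,m\})}$, although the Nash equilibria form only $n^{O(nm)}$ connected components. We also give ETH-tight bounds for approximate SNEs with error below an inverse polynomial in $nm$ and, when $m\le n$, for correlated deviations.

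## 1. Introduction

Nash equilibrium (NE) protects a strategy profile against single agents. When agents can agree on joint deviations, the classical requirement is *strong Nash equilibrium* (SNE) [1]. An SNE need not exist, and deciding existence is $\mathcal{NP}$-hard already with two agents [7].

Gatti, Rocco and Sandholm [10] showed that an SNE can be verified in polynomial time when the number of agents is constant, using the small-support minmax algorithm of Hansen et al. [13]. They also gave SNE-finding algorithms for two agents. They asked how to handle an arbitrary number of agents (see also [11]), and whether SNEs, like NEs, can be described by finitely many necessary and sufficient constraints.

Berthelsen and Hansen [4] later proved that existence is $\exists\mathbb R$-complete for every fixed $n\ge3$, correcting the claim of membership in $\mathcal{NP}$ made in [10]. With two agents and $m$ actions, it suffices to enumerate $2^{O(m)}$ supports, and with any number of agents generic games have only pure SNEs [5]. Pure SNEs of graphical games are studied in [12], and correlated relaxations in [15].

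These results leave the cost of finding an SNE open. One might expect that it suffices to solve the NE constraints, which takes $n^{O(nm)}$ steps, and to verify one candidate per solution component. We show that, under ETH, much more is needed. Let $L$ be the input length and let

$$\beta=n\cdot\min\{n,m\}\cdot\log(n+m).$$

Verification by the method of [10] takes time $L^{O(1)}2^{O(\beta)}$. Finding an SNE multiplies this exponent by $nm$. Our contributions are the following.

- *Computation.* We find an SNE, or report that none exists, in time $L^{O(1)}2^{O(nm\beta)}$. Under ETH the exponent is optimal for $n\ge3$, along every regular family of game sizes (one without large gaps, see Section 2).
- *Approximation.* For $\varepsilon$ below a fixed inverse polynomial in $nm$, the optimal exponent for $\varepsilon$-SNEs, in the same sense, is $nm\min\{\beta,\log(1/\varepsilon)\}$.
- *Number of equilibria.* For $n\ge3$, the largest finite number of SNEs is $2^{\Theta(nm\beta)}$. This needs no complexity assumption.
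- *Finite formulations.* SNEs have a finite description by polynomial constraints. With $O(nm)$ variables, as in the NE formulation, the number or the degree of the constraints must be superpolynomial in the number of payoffs as $n$ grows.
- *Correlated deviations.* If deviating agents may correlate, verification is polynomial even when $n$ is part of the input. Yet for $m\le n$ the optimal exponent for finding an equilibrium is $n^3m\log m$, under ETH.

The table lists some special cases. Factors $L^{O(1)}$ are omitted, and the lower bounds assume ETH.

| Games | Worst-case time |
|---|---|
| fixed $n\ge3$ | $m^{\Theta(m)}$ |
| $m=n$ | $n^{\Theta(n^4)}$ |
| $m=2$, $\varepsilon=2^{-n}$ | $L^{\Theta(\log L)}$ |
| $m=2$, exact | $L^{\Theta(\log L\log\log L)}$ |
| $m=2$, correlated deviations | $L^{\Theta(\log^2L)}$ |

The upper bounds are short applications of real algebraic geometry. The main work is in the lower bounds. We store $\Omega(\beta)$ bits in each of $\Omega(nm)$ probabilities, and design a coalition that can deviate exactly when these bits fail to satisfy a given formula.

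Several ingredients have precedents. Quantifiers are used to define large discrete sets of reals in [9]. Additional agents express nonlinear polynomials in [8], and permutations underlie the equilibrium counts of [16]. Uniform mixing over labelled actions appears in [13], and choices encoded by convex polygons in [6]. The polytope in Section 5 is a base-$q$ variant of the folding constructions in [3, 19].

## 2. Game-theoretic preliminaries

An *$(n,m)$-game*, with $n,m\ge2$, has agents $N=\{1,\dots,n\}$, each with $m$ actions, and explicitly listed rational utilities $U_i$ in $[0,1]$. We write $x_{i,a}$ for the probability that agent $i$ plays $a$, and $u_i(\mathbf x)$ for her expected utility. Logarithms are in base 2, and $[k]=\{1,\dots,k\}$.

In a *deviation*, the members of a nonempty coalition choose new mixed strategies, played independently, while the other agents keep theirs. The deviation is *profitable* if every member strictly gains. A profile is an *SNE* if it has no profitable deviation. It is an *$\varepsilon$-SNE* if no deviation gives every member a gain greater than $\varepsilon$.

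The *$\varepsilon$-SNE problem* is to return an $\varepsilon$-SNE or to report correctly that no SNE exists. For $\varepsilon=0$ this is the exact problem, whose output may contain algebraic numbers. We set

$$E(n,m,\varepsilon)=nm\min\{\beta,\log(1/\varepsilon)\},\qquad E(n,m,0)=nm\beta .$$

A function of a profile is *multilinear* if it is the expectation of a function of the pure actions. Sums of multilinear functions are multilinear. So are products whose factors depend on disjoint sets of agents.

Our constructions use at most $n$ agents, at most $m$ actions, and utilities in $[-3,3]$. To obtain an $(n,m)$-game, add agents with one action and utility 0. Then add copies of existing actions, charging an agent 1 for playing a copy, and rescale. No NE uses a copy. Replacing copies by originals keeps a profitable deviation profitable and maps $\varepsilon$-SNEs to $\varepsilon$-SNEs. Thus the SNEs are preserved, and so is the absence of $\varepsilon$-SNEs, up to a constant factor in $\varepsilon$.

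We use two known facts about $s\ge2$ polynomials of degree at most $d\ge2$. In the time bounds, the coefficients are integers of length at most $B$.

- **(F1)** [18, Theorem 1.2] Take a formula with $\ell$ free variables and one block of $k$ quantified variables, whose matrix is a polynomial-size Boolean combination of sign conditions on the polynomials. In time $B^{O(1)}(sd)^{O(k\ell)}$ one can compute an equivalent quantifier-free disjunction of $(sd)^{O(k\ell)}$ conjunctions. Each conjunction has $(sd)^{O(k)}$ constraints of degree $(sd)^{O(k)}$.
- **(F2)** [2, Chapters 7 and 13] If the polynomials have $k$ variables, the sets realizing their sign vectors have $(sd)^{O(k)}$ connected components in total. A point of each component, with its sign vector, can be computed in time $B^{O(1)}(sd)^{O(k)}$.

By the sparsification lemma [14], ETH implies that, for some $\delta_0>0$, satisfiability of 3-CNF formulas with at most $\nu$ variables and at most $\nu$ clauses cannot be decided in time $O(2^{\delta_0\nu})$. Clauses have one to three literals.

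A family of parameters $(n,m,\varepsilon)$ is *regular* if a polynomial-time algorithm, given $\nu$ in unary, returns a member with $\nu\le E\le O(\nu)$. With $\varepsilon=0$, examples are any fixed $n$, any fixed $m$, and $m=n$.

## 3. SNE finding with $n$ agents

Quantifying over all deviations takes about $nm$ variables. Small supports reduce this to $O(n\min\{n,m\})$, provided that the supports are themselves chosen by quantified variables.

**Theorem 3.1.** *The SNEs of an $(n,m)$-game form a union of $2^{O(nm\beta)}$ sets, each defined by $2^{O(\beta)}$ polynomial constraints of degree $2^{O(\beta)}$ in $\mathbf x$. They have $2^{O(nm\beta)}$ connected components. For $0\le\varepsilon\le1/(nm)$, the $\varepsilon$-SNE problem can be solved in time $L^{O(1)}2^{O(E(n,m,\varepsilon))}$.*

*Proof.* We first treat exact equilibria and then approximate ones.

*Step 1.* Let $r=\min\{n,m\}$. As in [10, 13], a coalition with a profitable deviation has one in which each member uses at most $r$ actions. Indeed, maximizing the least gain over one member's strategy is a matrix game against at most $n$ columns. It has an optimal strategy with support at most $n$. We apply this to each member in turn.

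Number the actions $1,\dots,m$ and let $\ell_a(\tau)=\prod_{a'\ne a}(\tau-a')/(a-a')$. Introduce variables $c_i,w_{ij},\tau_{ij}$ for $i\in N$ and $j\in[r]$, and abbreviate

$$x'_{i,a}=(1-c_i)x_{i,a}+c_i\sum_jw_{ij}\ell_a(\tau_{ij}).$$

A profitable deviation from $\mathbf x$ exists if and only if these variables can satisfy, for all $i$ and $j$,

$$
\begin{gathered}
c_i(c_i-1)=0,\qquad \sum_ic_i>0,\qquad w_{ij}\ge0,\qquad \sum_jw_{ij}=1,\\
\prod_a(\tau_{ij}-a)=0,\qquad \big(c_i=0\ \text{ or }\ u_i(\mathbf x')>u_i(\mathbf x)\big).
\end{gathered}\tag{1}
$$

The statement "$\mathbf x$ is a profile and (1) has no solution" has $nm$ free variables, $O(nr)$ quantified variables, and $O(nm)$ polynomials of degree $O(nm)$. Since $(nm)^{O(nr)}=2^{O(\beta)}$, (F1) gives the stated description. Applying (F2) to each conjunction bounds the number of components. It also finds an SNE, if there is one, in total time $L^{O(1)}2^{O(nm\beta)}$.

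*Step 2.* For $\varepsilon>0$, consider the $\varepsilon^{-O(nm)}$ profiles whose probabilities are multiples of $1/\lceil 2nm/\varepsilon\rceil$. Every SNE is within $\ell_1$-distance $\varepsilon/2$ of one of them. Moving to that profile changes every gain by at most $\varepsilon$, so it is an $\varepsilon$-SNE. Each grid profile can be tested with (F2), coalition by coalition, in time $(L+\log(1/\varepsilon))^{O(1)}(nm)^{O(nm)}$. The total is $L^{O(1)}\varepsilon^{-O(nm)}$. We run whichever algorithm has the smaller exponent. $\square$

## 4. Lower bounds

A coalition can cut a connected set of NEs into pieces.

**Example 4.1.** Agent 3 has utility 0 and plays her first action with probability $X$. The expected utilities of agents 1 (rows) and 2 (columns) are:

| | $a$ | $\bot$ |
|---|---|---|
| $a$ | $2X-1,\ 1-X$ | $-1,\ 0$ |
| $\bot$ | $3,\ -3$ | $0,\ 0$ |

The NEs are the profiles $(\bot,\bot,X)$ with $X\in[0,1]$. If agents 1 and 2 play $a$ with probabilities $p_1,p_2$, then

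$$u_2=p_2\big(p_1(1-X)-3(1-p_1)\big),\qquad u_1+u_2=p_1p_2X-p_1(1-p_2).$$

For $X\in\{0,1\}$, they cannot both gain. For $0<X<1$, they gain by taking $p_2=1$ and choosing $p_1$ so that $u_2$ is slightly positive. Only the two endpoints are SNEs.

Our main theorem shows that such cuts can produce as many pieces as Theorem 3.1 allows, and that the pieces can be prescribed by a formula.

**Theorem 4.2.** *There are absolute constants $c>0$ and $\kappa\ge1$ with the following property. Let $n\ge3$ and $m\ge2$, and let $b$ be an integer with $1\le b\le c\beta$. Given a 3-CNF formula $\varphi$ with at most $c\,nmb$ variables and at most $c\,nmb$ clauses, one can construct in time $m^n(nm)^{O(1)}$ an $(n,m)$-game such that:*

1. *its SNEs are in bijection with the satisfying assignments of $\varphi$;*
2. *if $\varphi$ is unsatisfiable, it has no $\varepsilon$-SNE for any $\varepsilon\le(m2^b)^{-\kappa}$.*

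The proof has five steps, given in Sections 4.1–4.5.

- (*Step 1*) We turn systems of strict multilinear inequalities into games.
- (*Step 2*) We turn $\varphi$ into tests that each involve three unknown integers.
- (*Step 3*) We force a group of agents to choose a $b$-bit integer.
- (*Step 4*) We combine these parts when $n$ is at least an absolute constant $n_0$.
- (*Step 5*) We give a three-agent construction for $3\le n<n_0$.

### 4.1 From inequalities to games

Take two sets of agents, called *holders* and *workers*, with profiles $\mathbf x$ and $\mathbf y$. For multilinear functions $f_1,\dots,f_s$ with values in $[-1,1]$, define

$$\operatorname{val}(\mathbf x)=\max_{\mathbf y}\min_jf_j(\mathbf x,\mathbf y).$$

Add a *leader* with action $p\in\{0,1\}$ and $s$ *judges* with actions $p_j\in\{0,1\}$. Let $d_w$ be 0 if worker $w$ plays her first action, and 1 otherwise. Holders have utility 0. The other utilities are

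$$U_{\rm leader}=2\prod_jp_j-p,\qquad U_{{\rm judge}\ j}=pf_j-(1-p)p_j,\qquad U_{{\rm worker}\ w}=p-(1-p)d_w. \tag{2}$$

The *default* is the play with $p=0$, all $p_j=0$ and all $d_w=0$. It gives everyone utility 0.

**Lemma 4.3.** *The SNEs of this game are the profiles $(\mathbf x,\text{default})$ with $\operatorname{val}(\mathbf x)\le0$. If $\operatorname{val}(\mathbf x)\ge\gamma>0$ for all $\mathbf x$, there is no $\varepsilon$-SNE with $\varepsilon<\gamma/5$.*

*Proof.* Action 0 is strictly dominant for the leader. Given this action, the default is the unique best response of each judge and worker. So every NE has the form $(\mathbf x,\text{default})$.

Consider a profitable deviation from such a profile. No holder takes part. The leader takes part, because with $p=0$ no judge or worker has positive utility. The leader gains only if $\prod_jp_j=1$ with positive probability, so every judge takes part. Hence $\mathbb E[pf_j]>0$ for all $j$, and $\operatorname{val}(\mathbf x)>0$.

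Conversely, let the leader and the judges play 1, and let the workers play an optimal $\mathbf y$. Each of these agents receives at least $\operatorname{val}(\mathbf x)$.

In an $\varepsilon$-SNE with $\varepsilon<\gamma/5\le1/5$, unilateral deviations give $\Pr[p=1]\le\varepsilon$ and then $\Pr[p_j=1]\le2\varepsilon$. So every utility is at most $4\varepsilon$. The joint deviation above gains at least $\gamma-4\varepsilon>\varepsilon$ for each member, a contradiction. $\square$

To take a disjunction of systems, we let two independent parties each name a system, and we punish disagreement. Vector inequalities are coordinatewise.

**Lemma 4.4.** *Let $P,P'$ be distributions on a finite set, let $\tau^*$ maximize $P$, and let $F_\tau\in[-1,1]^s$ for each $\tau$. Then*

$$\sum_\tau P(\tau)P'(\tau)F_\tau-\sum_{\tau\ne\tau'}P(\tau)P'(\tau')\,\mathbf 1\ \le\ P(\tau^*)P'(\tau^*)F_{\tau^*}.$$

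*In particular, if the left side is positive, so is $F_{\tau^*}$.*

*Proof.* We have $\sum_{\tau\ne\tau^*}P(\tau)P'(\tau)\le\sum_{\tau\ne\tau^*}P(\tau^*)P'(\tau)\le\sum_{\tau\ne\tau'}P(\tau)P'(\tau')$. $\square$

### 4.2 From formulas to tests

Suppose that $\varphi$ has at most $Vb$ variables and at most $Vb$ clauses. Add variables, fixed by unit clauses, until there are exactly $Vb$. There are now at most $2Vb$ clauses. Identify the variables with the bits of integers $X_1,\dots,X_V\in\{0,\dots,2^b-1\}$. A real vector $X$ is a *solution* if it consists of such integers and their bits satisfy $\varphi$.

Let $X\in[0,m2^b]^V$. A *window* is a condition

$$|X_v-\alpha t-o|<w$$

on one coordinate $X_v$ and an integer $t$. Its *slack* is the right side minus the left side. We use three kinds of windows, all with $0\le\alpha\le2^b$.

- *Range:* $\alpha=0$, $o=m2^b$, $w=m2^b-2^b+1$. It holds if and only if $X_v>2^b-1$.
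- *Non-integrality:* $\alpha=1$, $o=w=1/2$. It holds for some $t$ if and only if $X_v\notin\mathbb Z$.
- *Bit $l$ equals $e$*, for $0\le l<b$ and $e\in\{0,1\}$: $\alpha=2^{l+1}$, $o=e2^l+(2^l-1)/2$, $w=2^{l-1}$. For integer $X_v$, it holds for some $t$ if and only if bit $l$ of $X_v$ is $e$. In that case $t=\lfloor X_v/2^{l+1}\rfloor$ gives slack at least $1/2$.

A *test* is a triple of windows, with repetitions allowed. It *fires* if each window holds for some integer of its own. Each $v$ has a range test and a non-integrality test. Each clause has a test whose windows say that its literals are false.

**Lemma 4.5.** *No test fires at a solution. At every other $X$, some test fires with integers in $\{0,\dots,2^b-1\}$. If $\varphi$ is unsatisfiable, this can be done with all slacks at least $1/4$.*

*Proof.* A vector that is not a solution is out of range, is non-integral, or falsifies a clause. This gives the first two claims.

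For the third, use a range test if some $X_v\ge2^b-3/4$. Otherwise, use a non-integrality test if some $X_v$ is at distance at least $1/4$ from $\mathbb Z$. Otherwise, round $X$. The rounded vector falsifies a clause, whose windows have slack at least $1/2-1/4$ at $X$. $\square$

### 4.3 Registers

Each inequality costs one judge, so only $O(n)$ inequalities are available. They must confine the workers to integer outputs while allowing $2^{\Omega(\beta)}$ such outputs.

A *$b$-bit register with constant $\Lambda\ge1$* is a set of workers with a multilinear *output* $t$ and a vector $g$ of multilinear *checks*. All these functions are bounded by $\Lambda$ in absolute value, and they satisfy:

- **(R1)** every integer in $\{0,\dots,2^b-1\}$ equals $t(\mathbf y)$ for some $\mathbf y$ with $g(\mathbf y)=0$;
- **(R2)** $\operatorname{dist}(t(\mathbf y),\mathbb Z)\le\Lambda\,\|g(\mathbf y)\|_\infty^{1/2}$ for all $\mathbf y$.

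We combine many equations into one by summing squares. Squares are not multilinear, but the next lemma obtains a sum of $kr$ squares from only $r$ checks.

**Lemma 4.6.** *Let $z_1,\dots,z_k\in[0,R]^r$ be linear functions of the strategies of $k$ distinct workers, with $r<m$. With one more worker, there are $r$ checks and a multilinear function $Q$ such that $|Q-\sum_i\|z_i\|^2|\le rkR\delta$ whenever the checks have absolute value at most $\delta$. The new worker can always make these checks vanish.*

*Proof.* Let $S=\sum_iz_i$. Give the new worker $r+1$ actions, and let $w$ be $rkR$ times her first $r$ probabilities. Then $w$ can be any point of $[0,kR]^r$. The checks are the coordinates of $w-S$, and

$$Q=\langle w,S\rangle-\sum_{i\ne j}\langle z_i,z_j\rangle=\sum_i\|z_i\|^2+\langle w-S,S\rangle .\qquad\square$$

The first register stores permutations. It works even with two actions per agent.

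**Lemma 4.7.** *Let $K\ge8$ be a power of two and $1\le r\le\min\{K,m-1\}$. There is a register with $b=r(K/8)\log(K/2)$ bits, $2K+1$ workers, $r+2$ checks, and $\Lambda=2^{O(b)}$.*

*Proof.* Take $2K$ workers with $r+1$ actions each. Multiply their first $r$ probabilities by $rK$ to obtain vectors $z_1,\dots,z_K,z'_1,\dots,z'_K$. Each can be any point of $[0,K]^r$. Apply Lemma 4.6 to these $2K$ vectors.

For $a\in[r]$ and $0\le j<K$, let $H_{a,j}=\prod_i(z_{i,a}-j)$, and define $H'_{a,j}$ likewise from $z'$. Add two multilinear checks,

$$g'=Q-2\sum_i\langle z_i,z'_i\rangle,\qquad g''=\sum_{a,j}H_{a,j}H'_{a,j}.$$

Number the pairs $(i,a)\in[K/8]\times[r]$ by $\nu(i,a)=0,1,\dots$, and set

$$t=\sum_{i,a}(K/2)^{\nu(i,a)}\,(z_{2i,a}-z_{2i-1,a}-1).$$

*Property (R1).* Let $d_{i,a}$ be the base-$K/2$ digits of the desired integer. Fix $a$. For $i=1,\dots,K/8$ in turn, choose $u\in\{0,\dots,K/2-1\}$ such that neither $u$ nor $u+d_{i,a}+1$ has been used. The earlier choices exclude at most $4(i-1)<K/2$ values of $u$. Assign the two numbers to $z_{2i-1,a}$ and $z_{2i,a}$.

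Complete $(z_{i,a})_{i\in[K]}$ to a permutation of $0,\dots,K-1$. Take $z'=z$, and make the checks of Lemma 4.6 vanish. Then $g'=0$, every $H_{a,j}$ is 0, and $t$ has the desired value.

*Property (R2).* Let $\delta=\|g\|_\infty$. The check $g'$ and Lemma 4.6 give $\sum_i\|z_i-z'_i\|^2\le K^{O(1)}\delta$. Each $H_{a,j}$ has Lipschitz constant $K^{O(K)}$ on $[0,rK]^K$. Therefore

$$\sum_{a,j}\big(H_{a,j}^2+H_{a,j}'^{\,2}\big)=2g''+\sum_{a,j}(H_{a,j}-H'_{a,j})^2\le K^{O(K)}\delta .$$

So $|H_{a,j}|\le\eta$ for all $a,j$, where $\eta=K^{O(K)}\sqrt\delta$.

Suppose that $\eta<3^{-K}$, and fix $a$. For each $j$, some $z_{i,a}$ is within $1/3$ of $j$. Different values of $j$ need different indices $i$, so this correspondence is a bijection. The other factors of $H_{a,j}$ then have absolute value at least $2/3$, which gives $|z_{i,a}-j|\le2^K\eta$. The coefficients of the $z_{i,a}$ in $t$ are integers with absolute sum at most $2^{b+1}$, and its constant term is an integer. Hence

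$$\operatorname{dist}(t,\mathbb Z)\le2^{b+1}3^K\eta .$$

This bound is trivial when $\eta\ge3^{-K}$. Thus $\Lambda=2^bK^{O(K)}=2^{O(b)}$ gives (R2), and it also bounds $t$ and the checks. $\square$

The second register stores its digits in the choice of supports.

**Lemma 4.8.** *Let $K\ge2$, and let $q\ge2$ be a power of two with $Kq\le m$. There is a register with $b=K^2\log q$ bits, $K+2$ workers, $2K+2$ checks, and $\Lambda=2^{O(b)}$.*

*Proof.* Take $K$ workers with actions $(a,j)\in[K]\times\{0,\dots,q-1\}$. For $k=0,1,2$, with $0^0=1$, define the moments

$$M^{(k)}_{i,a}=K\sum_jj^k\,y_{i,(a,j)}.$$

Apply Lemma 4.6 to the vectors $M^{(0)}_i$ and to the vectors $M^{(1)}_i$, obtaining $Q_0$ and $Q_1$. Add the checks $Q_0-K^2$ and $\sum_{i,a}M^{(2)}_{i,a}-Q_1$. Number the pairs $(i,a)$ by $\nu(i,a)=0,\dots,K^2-1$, and set $t=\sum_{i,a}q^{\nu(i,a)}M^{(1)}_{i,a}$.

For (R1), let $d_{i,a}$ be the base-$q$ digits of the desired integer. Worker $i$ plays each action $(a,d_{i,a})$ with probability $1/K$, and the two additional workers make their checks vanish.

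For (R2), we may assume $\delta=\|g\|_\infty\le1$. Since $\sum_aM^{(0)}_{i,a}=K$ for each $i$,

$$\sum_{i,a}\big(M^{(0)}_{i,a}-1\big)^2=\sum_{i,a}\big(M^{(0)}_{i,a}\big)^2-K^2\le K^{O(1)}\delta .$$

Fix $(i,a)$, omit the subscripts, and let $h=\lfloor M^{(1)}\rfloor\le Kq$. Every integer $j$ satisfies $(j-h)(j-h-1)\ge0$. Summing with weights $Ky_{i,(a,j)}$ gives

$$
\begin{aligned}
M^{(2)}-\big(M^{(1)}\big)^2&\ge\big(M^{(1)}-h\big)\big(h+1-M^{(1)}\big)-h(h+1)\big(M^{(0)}-1\big)\\
&\ge\tfrac12\operatorname{dist}\big(M^{(1)},\mathbb Z\big)-(Kq)^{O(1)}\sqrt\delta .
\end{aligned}
$$

By the last check, the left sides sum over $(i,a)$ to at most $(Kq)^{O(1)}\delta$. So every $M^{(1)}_{i,a}$ is within $(Kq)^{O(1)}\sqrt\delta$ of an integer. Thus $\Lambda=2^b(Kq)^{O(1)}=2^{O(b)}$ suffices. $\square$

### 4.4 Games with many agents

Let $n\ge n_0$, where $n_0$ is a sufficiently large absolute constant.

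*Choice of register.* Let $K_0$ be the largest power of two not exceeding $n/40$. List the following registers in order:

1. those of Lemma 4.7 with $r=1$ and $K=8,16,\dots,K_0$;
2. those of Lemma 4.7 with $K=K_0$ and $r=2,\dots,\min\{K_0,m-1\}$;
3. if $m>n^2$, those of Lemma 4.8 with $K=K_0$ and $q=2,4,\dots$, as long as $q\le m/K_0$.

The first has 2 bits, and each has at most four times as many bits as its predecessor. If $m\le n^2$, the last has $\Omega(n\min\{n,m\}\log n)$ bits. If $m>n^2$, it has $q\ge\sqrt m$ and hence $\Omega(n^2\log m)$ bits. In both cases this is $\Omega(\beta)$.

So, for small enough $c$, some register in the list has between $b$ and $4b$ bits. In particular it is a $b$-bit register with $\Lambda=2^{O(b)}$. It has at most $2K_0+1$ workers and at most $2K_0+2$ checks.

*Holders.* Take $\lfloor n/4\rfloor$ holders. Let the coordinates $X_v$ be the numbers $m2^bx_{i,a}$ with $a<m$. There are $V\ge nm/10$ of them, so Section 4.2 applies when $c\le1/10$. The vector $X$ determines $\mathbf x$, and every solution is attained by some $\mathbf x$.

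*Tests.* Take three disjoint registers, with outputs $t_1,t_2,t_3$. Take two more workers with two actions each, and let $\rho,\rho'$ be the probabilities of their first actions. These two workers set the tolerance. For a test $\tau$ with windows $(v_k,\alpha_k,o_k,w_k)$, let $F_\tau$ be the vector of multilinear functions

$$
\begin{aligned}
&w_k\pm(X_{v_k}-\alpha_kt_k-o_k)-\rho-\rho' &&\text{for }k=1,2,3,\\
&\rho\rho'/(2^b\Lambda)^2\pm g &&\text{for each check }g\text{ of the three registers}.
\end{aligned}\tag{3}
$$

Suppose that $F_\tau>0$. By (R2), each $t_k$ is within $2^{-b}\sqrt{\rho\rho'}\le2^{-b}(\rho+\rho')$ of an integer. Since $\alpha_k\le2^b$, window $k$ holds at that integer. Thus $\tau$ fires.

Conversely, suppose that $\tau$ fires with integers in $\{0,\dots,2^b-1\}$ and slacks at least $\theta\in(0,1]$. Use (R1) and take $\rho=\rho'=\theta/4$. Every function in (3) is then at least $\theta^2/(2^{b+2}\Lambda)^2$.

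Divide all these functions by a common bound $m2^{O(b)}$, so that their values lie in $[-1,1]$.

*Choice of test.* There are $T=(nm)^{O(1)}$ tests. Add two groups of $\lceil\log_mT\rceil=O(\log n)$ workers, and map the joint actions of each group onto the tests. At a pure profile, let $f=F_\tau$ if both groups name $\tau$, and let $f=-\mathbf1$ otherwise.

By Lemmas 4.4 and 4.5, $\operatorname{val}(\mathbf x)\le0$ if and only if $X$ is a solution. If $\varphi$ is unsatisfiable, then $\operatorname{val}(\mathbf x)\ge2^{-O(b)}/m$ for all $\mathbf x$. Lemma 4.3 now gives both assertions of Theorem 4.2.

The registers use at most $6K_0+3$ workers, and there are at most $12K_0+18$ judges. So the number of agents is at most $n/4+18K_0+O(\log n)\le n$. Each utility entry can be computed in time $(nm)^{O(1)}$.

### 4.5 Games with few agents

Let $3\le n<n_0$, so that $\beta=O(\log m)$. For small enough $c$, the condition $1\le b\le c\beta$ forces $m$ to be large and $q=2^b\le m^{1/4}$. With $V=\lfloor m/8\rfloor$, it also gives $Vb\ge c\,nmb$. Pad $\varphi$ and define solutions as in Section 4.2. We use three agents.

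*Constraints.* Agent 3 has utility 0 and $2V+1$ actions. Multiply her first $2V$ probabilities by $2Vq^2$ to obtain nonnegative numbers $X_v,Y_v$. They can take any values in $[0,q^2]$. Consider the constraints

$$X_v\le q-1,\qquad Y_v\ge(2j+1)X_v-j(j+1)\quad(0\le j<q),\tag{4}$$

$$\sum_{v\in J}\big(Y_v-2j_vX_v+j_v^2\big)\ge1,\tag{5}$$

$$Y_v\le X_v^2.\tag{6}$$

There is one constraint (5) for each clause and each tuple $(j_v)\in\{0,\dots,q-1\}^J$ that falsifies it. Here $J$ indexes the at most three integers that contain the clause's variables.

If $X$ is a solution and $Y_v=X_v^2$ for all $v$, all the constraints hold. Conversely, suppose that they hold up to an additive error $\eta\le1/10$. Taking $j=\lfloor X_v\rfloor$ in (4) and using (6) gives

$$(X_v-j)(j+1-X_v)\le2\eta .$$

So $X_v$ is within $4\eta$ of an integer $j_v\in\{0,\dots,q-1\}$. If these integers falsified a clause, the left side of its constraint (5) would be at most $3(16\eta^2+\eta)<1-\eta$. Hence they form a solution. When $\eta=0$, we also obtain $X_v=j_v$ and $Y_v=X_v^2$.

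*Detecting a violation.* There are at most $V+Vq+2Vbq^3\le\lfloor m/2\rfloor^2$ linear constraints (4)–(5). Write each as $\ell(X,Y)\le0$. Give agents 1 and 2 the following blocks of actions.

- In block 0, each has $\lfloor m/2\rfloor$ actions. Map the action pairs onto the linear constraints, and set $F=(1,\ell(X,Y))$.
- In block $v\in[V]$, agent 1 has two actions $z\in\{0,q\}$ and agent 2 has one. Set $F=(z-X_v,\ Y_v-zX_v)$.

Let $R=m^{O(1)}$ bound all these values. Set $f=(f_1,f_2)=F/R$ when the two actions are in the same block, and $f=(-1,-1)$ otherwise. Define $\operatorname{val}$ as before, with agents 1 and 2 as workers.

If $\operatorname{val}>0$, Lemma 4.4 gives a block in which the conditional expectation of $F$ is positive. For block 0, some linear constraint is violated. For block $v$, the mean $\bar z$ satisfies $\bar z>X_v\ge0$, so $Y_v>\bar zX_v\ge X_v^2$.

Conversely, suppose that some constraint is violated by at least $\theta\in(0,1/10]$. If a linear constraint is violated by that much, use block 0. Otherwise some $v$ has $Y_v\ge X_v^2+\theta$ and $X_v<q-1+\theta$. Use block $v$ with $\bar z=X_v+\theta/(2q)\le q$. In both cases $\operatorname{val}\ge\theta/(2qR)$.

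*The game.* Give agents 1 and 2 one more action $\bot$. Each then has at most $m$ actions. Their utilities are:

| | other action | $\bot$ |
|---|---|---|
| other action | $f_1-f_2,\ f_2$ | $-1,\ 0$ |
| $\bot$ | $3,\ -3$ | $0,\ 0$ |

For agent 1, $\bot$ beats every other action by at least 1. So the NEs are exactly the profiles in which both agents play $\bot$. Let $p_i$ be the probability that agent $i$ avoids $\bot$, and evaluate $f$ at the conditional strategies. Then

$$u_2=p_2\big(p_1f_2-3(1-p_1)\big),\qquad u_1+u_2=p_1p_2f_1-p_1(1-p_2).$$

If both utilities are positive, then $f_1,f_2>0$. Conversely, if $f_1,f_2\ge\gamma>0$, take $p_2=1$ and $p_1=(3+\gamma/3)/(3+f_2)\in[3/4,1]$. This gives $u_2=\gamma/3$ and $u_1\ge\gamma/3$. Agent 3 never joins a profitable deviation. So an NE is strong exactly when $\operatorname{val}\le0$, that is, when (4)–(6) hold. This proves the bijection.

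If $\varphi$ is unsatisfiable, then $\operatorname{val}\ge\gamma=1/(20qR)$ for every strategy of agent 3. In an $\varepsilon$-SNE with $\varepsilon<\gamma/8$, we have $p_1\le\varepsilon$ and hence $u_2\le-2p_2$. Thus $p_2\le\varepsilon/2$ and $u_1\le3\varepsilon/2$. The joint deviation gains at least $\gamma/3-3\varepsilon/2>\varepsilon$ for both agents, a contradiction. This completes the proof of Theorem 4.2. $\square$

### 4.6 Consequences

We first match the running time of Theorem 3.1.

**Corollary 4.9.** *Assume ETH, and fix a regular family of parameters with $n\ge3$ and $0\le\varepsilon\le(nm)^{-2\kappa}$. There is $\delta>0$ such that no algorithm running in time $L^{O(1)}2^{\delta E(n,m,\varepsilon)}$ distinguishes, on this family, games that have an SNE from games that have no $\varepsilon$-SNE. In particular, no such algorithm solves the $\varepsilon$-SNE problem.*

*Proof.* Set $b=\lfloor\min\{c\beta,\log(1/\varepsilon)/(2\kappa)\}\rfloor$. Then $\varepsilon\le(m2^b)^{-\kappa}$. When $E$ is large, $b\ge1$ and $c\,nmb=\Omega(E)$.

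Given a formula with at most $\nu$ variables and clauses, regularity supplies parameters with $E=\Theta(\nu)$ to which Theorem 4.2 applies. Since $E=\Omega(nm\log(nm))$, both the construction time and $L$ are $2^{o(E)}$. The supposed algorithm would decide satisfiability in time $2^{O(\delta\nu)+o(\nu)}$. For small $\delta$, this contradicts ETH. $\square$

The remaining consequences are unconditional.

**Corollary 4.10.** *For $n\ge3$ and $n+m\to\infty$, the maximum number of SNEs of an $(n,m)$-game with finitely many SNEs is $2^{\Theta(nm\beta)}$.*

*Proof.* Theorem 3.1 gives the upper bound. For the lower bound, apply Theorem 4.2 with $b=\lfloor c\beta\rfloor$ to a formula with $\lfloor c\,nmb\rfloor$ variables and no clauses. $\square$

For comparison, adding squared slack variables expresses the set of NEs as a projection of a real algebraic set, defined by equations of degree at most $n$ in $O(nm)$ variables. By Milnor's bound [17], it has $n^{O(nm)}$ components. Thus a three-agent game has at most $2^{O(m)}$ isolated NEs, but can have $m^{\Omega(m)}$ isolated SNEs.

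**Corollary 4.11.** *Let $n\ge3$. Suppose that the set of SNEs of every $(n,m)$-game is a projection of a set defined by a Boolean combination of $s$ polynomial constraints of degree at most $d$ in $k$ real variables, with $s,d\ge2$. Then $k\log(sd)=\Omega(nm\beta)$. If $k=O(nm)$, then $sd\ge2^{\Omega(\beta)}$, which is superpolynomial in the number $nm^n$ of payoffs as $n\to\infty$.*

*Proof.* By (F2), such a set has $(sd)^{O(k)}$ components, and projection cannot increase their number. Corollary 4.10 gives the first claim. For the last claim, observe that $\beta/(n\log m)\ge\log n$. $\square$

This also covers mixed-binary programs, since a binary variable is a real variable with one quadratic constraint.

## 5. Correlated deviations

We now let a deviating coalition choose any distribution over its joint actions, independently of the outsiders' play. The equilibrium itself remains a profile of independent strategies. We call a profile with no profitable deviation of this kind a *c-SNE*.

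A c-SNE can be verified with one linear program per coalition. Since $2^n\le L$, this takes polynomial time even when $n$ is part of the input. Nevertheless, with few actions, c-SNEs are harder to find than SNEs under ETH.

**Theorem 5.1.** *The c-SNEs of an $(n,m)$-game have $m^{O(n^3m)}$ connected components. One can find a c-SNE, or report that none exists, in time $L^{O(1)}m^{O(n^3m)}$.*

*Conversely, there is an absolute constant $c'>0$ such that the following holds for sufficiently large $n$ and $2\le m\le n$. Given a 3-CNF formula with at most $c'n^3m\log m$ variables and at most as many clauses, one can construct in time $m^nn^{O(1)}$ an $(n,m)$-game whose c-SNEs are in bijection with its satisfying assignments.*

Correlated workers can average the outputs of a register. We therefore replace registers by a polytope that controls both the mean and the second moment of a random integer.

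**Lemma 5.2.** *Let $h\ge1$ and $q\ge2$ be integers. On nonnegative vectors $\mu=(\mu_{s,j})$, with $s\in[h]$ and $0\le j\le q$, there are $2h-1$ affine checks and two linear functions $t,S$ such that:*

1. *if the checks vanish, some integer-valued random variable $Z$ has $\mathbb EZ=t$ and $\mathbb EZ^2\le S$;*
2. *for each integer $z\in[0,q^h]$, some $\mu$ with vanishing checks has $t=z$ and $S=z^2$;*
3. *if the checks have absolute value at most $\delta$ at $\mu$, they vanish at some $\mu'\ge0$ with $\|\mu-\mu'\|_1\le2^{h+2}\delta$.*

*Proof.* Let $M^{(k)}_s=\sum_jj^k\mu_{s,j}$ and $e_s=\sum_{j\text{ odd}}\mu_{s,j}$. The checks are $M^{(0)}_s-1$ for $s\le h$, and $e_{s+1}-M^{(1)}_s/q$ for $s<h$. Define

$$t_s=q^{s-1}M^{(1)}_s,\qquad S_1=M^{(2)}_1,\qquad S_{s+1}=q^{2s}M^{(2)}_{s+1}-q^st_s+S_s,$$

and take $t=t_h$ and $S=S_h$.

*Claim 1.* We construct integer-valued $Z_s\in[0,q^s]$ with $\mathbb EZ_s=t_s$ and $\mathbb EZ_s^2\le S_s$. Let $Z_1$ have distribution $\mu_1$.

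Given $Z_s$, draw $A$ and $B$ from $\mu_{s+1}$ conditioned on even and on odd values, respectively. If a parity has no mass, use any value of that parity in $\{0,\dots,q\}$. Take $A,B,Z_s$ independent, and set

$$Z_{s+1}=(q^s-Z_s)A+Z_sB .$$

Since $\mathbb EZ_s=q^se_{s+1}$, we have $\mathbb EZ_{s+1}=t_{s+1}$. Moreover,

$$Z_{s+1}^2=q^s\big((q^s-Z_s)A^2+Z_sB^2\big)-Z_s(q^s-Z_s)(A-B)^2 .$$

As $(A-B)^2\ge1$, this gives $\mathbb EZ_{s+1}^2\le q^{2s}M^{(2)}_{s+1}-q^st_s+\mathbb EZ_s^2\le S_{s+1}$.

*Claim 2.* An integer $z\in[0,q^{s+1}]$ lies between $q^sA$ and $q^sB$ for some adjacent $A,B\in\{0,\dots,q\}$ with $A$ even. With $z'=|z-q^sA|$, we have $z=(q^s-z')A+z'B$. At level $s+1$, put mass $1-z'/q^s$ on $A$ and $z'/q^s$ on $B$. Continue with $z'$, ending with a point mass at level 1. All the $Z_s$ are then constant, and the inequalities above are equalities.

*Claim 3.* Repair the levels in increasing order, and let $\Delta_s$ be the $\ell_1$-change at level $s$. Adjusting the total mass of level 1 costs $\Delta_1\le\delta$. At level $s>1$, the required odd mass lies in $[0,1]$ and differs from $e_s$ by at most $\delta+\Delta_{s-1}$. The required even mass differs from the present one by at most $2\delta+\Delta_{s-1}$. So $\Delta_s\le3\delta+2\Delta_{s-1}$, and $\Delta_s\le(2^{s+1}-3)\delta$. Summing over $s$ proves the claim. $\square$

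*Proof of Theorem 5.1.* We prove the upper bound (Step 1), implement the tests of Section 4.2 (Step 2), and prevent a coalition from averaging different tests (Step 3).

*Step 1.* For a coalition $C$, let $G_C(\mathbf x)$ be the matrix of gains $u_i(a_C,\mathbf x_{-C})-u_i(\mathbf x)$, with rows $i\in C$ and columns $a_C$. By scaling, $C$ has a profitable deviation if and only if $G_C\mu-\zeta=\mathbf1$ has a solution $\mu,\zeta\ge0$.

If there is a solution, there is a basic one. By Cramer's rule, solvability can therefore be read from the signs of the maximal minors of $[G_C,-I,\mathbf1]$. Over all coalitions there are $m^{O(n^2)}$ such minors, each of degree at most $n^2$ in $nm$ variables. Applying (F2) to the minors and the simplex constraints proves both upper bounds.

*Step 2.* Let $k=\lfloor n/8\rfloor$, $h=\lfloor n/50\rfloor$, $q=2^{\lfloor(k\log m)/2\rfloor}$, and $b=h\log q=\Theta(n^2\log m)$. Two groups of $k$ holders encode vectors $X$ and $X'$ as in Section 4.4. Each vector has $V=k(m-1)$ coordinates, so $Vb=\Theta(n^3m\log m)$.

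Take $k$ workers. For large $n$ we have $3h(q+1)\le m^k$, so we can map their joint actions onto the coordinates of three copies of the vector in Lemma 5.2. Multiplying the resulting probabilities by $3h$ gives three nonnegative vectors. Every triple of vectors with vanishing checks is attainable, since its total mass is $3h$.

For a window $(v,\alpha,o,w)$, define

$$W=w^2-(X_v-o)(X'_v-o)+2\alpha(X_v-o)\,t-\alpha^2S .$$

This function is affine in $\mu$ and multilinear in the holders' strategies. Suppose that $X=X'$ and that the checks vanish. By Claim 1,

$$W\le w^2-\mathbb E(X_v-\alpha Z-o)^2 .$$

So $W>0$ implies that the window holds for some integer. Conversely, if the window holds for an integer in $[0,2^b]$, Claim 2 gives $W>0$ with vanishing checks.

Let $\Gamma=2^{O(b)}$ be $2^{h+2}$ times a uniform bound on the absolute coefficients of $W$ as a function of $\mu$. For a test $\tau$, assign one copy of the polytope to each window. Let $F_\tau$ consist of the $6(2h-1)$ functions $W\pm\Gamma g$, where $g$ ranges over the checks of that window's copy. If these are all positive, Claim 3 lets us make the checks vanish while keeping each $W$ positive.

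For each $v$, add two tests with the functions $X_v-X'_v$ and $X'_v-X_v$, respectively, repeated to the same length. Scale all functions into $[-1,1]$. By Lemma 4.5, the workers can make some $F_\tau$ positive unless $X=X'$ and $X$ is a solution. In that case they cannot.

*Step 3.* There are $n^{O(1)}$ tests. Give them distinct names in $\{0,1\}^\lambda$, where $\lambda=O(\log n)$. Add $\lambda$ pairs of *selectors*, with actions $\sigma_{i,0},\sigma_{i,1}\in\{0,1\}$. They *name* $\tau$ if $\sigma_{i,\tau_i}=1$ and $\sigma_{i,1-\tau_i}=0$ for all $i$. Let $f=F_\tau$ if they name a test $\tau$, and $f=-\mathbf1$ otherwise.

Holders have utility 0. The leader, judges and workers have the utilities (2). Selector $(i,e)$ has utility

$$p(\sigma_{i,e}-\sigma_{i,1-e})-(1-p)\sigma_{i,e}.$$

In every NE, the selectors play 0, the leader, judges and workers play the default, and all utilities are 0. As in Lemma 4.3, a profitable correlated deviation includes no holder, includes the leader and all judges, and has $\mathbb E[pf]>0$.

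The utilities of two paired selectors sum to at most 0. So at most one of them is in the coalition, and the other keeps playing 0. Hence at most one test $\tau$ can be named. Since $f=-\mathbf1$ otherwise, the event that $p=1$ and $\tau$ is named has positive probability, and $F_\tau$ has positive expectation conditional on it. The holders are independent of the coalition's play. So the workers' conditional distribution makes $F_\tau$ positive.

Conversely, suppose that the workers can make $F_\tau$ positive. They then deviate profitably together with the leader, the judges and the selectors $(i,\tau_i)$, all of whom play 1. Thus the c-SNEs correspond exactly to the solutions.

The number of agents is at most $3k+12h+O(\log n)\le n$, and each utility entry can be computed in time $n^{O(1)}$. $\square$

The proofs of Corollaries 4.9 and 4.10 now apply with exponent $n^3m\log m$.

**Corollary 5.3.** *For $2\le m\le n$ and $n\to\infty$, the largest finite number of c-SNEs of an $(n,m)$-game is $m^{\Theta(n^3m)}$. Assume ETH, and fix a family of such sizes that is regular for the exponent $n^3m\log m$. For some $\delta>0$, existence of a c-SNE cannot be decided on this family in time $L^{O(1)}m^{\delta n^3m}$.*

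## 6. Conclusions and future work

For three or more agents, we determined the largest finite number of SNEs and, under ETH, the worst-case time to find one, both up to a constant factor in the exponent. The two exponents coincide. They exceed the exponent for NE because a coalition can read many bits from a single equilibrium probability.

Our games contain indifferent agents. Some degeneracy is unavoidable for exact mixed SNEs [5], but the approximation lower bound survives perturbation. Changing each payoff by at most $\varepsilon/8$ changes each gain by at most $\varepsilon/4$. The perturbed games therefore have an $\varepsilon/4$-SNE in the satisfiable case and no $3\varepsilon/4$-SNE in the unsatisfiable case.

We do not address the question in [10] about the number of oracle calls made by the two-agent algorithms. We also leave the following questions open.

**Question 6.1.** When $n$ is part of the input, is SNE existence in $\exists\mathbb R$? Corollary 4.11 does not exclude formulations with $L^{O(1)}$ auxiliary variables.

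**Question 6.2.** What is the optimal exponent for c-SNEs when $m$ is much larger than $n$?

**Question 6.3.** What is the optimal exponent, as a function of $n$ and $m$, for $\varepsilon$-SNEs with constant $\varepsilon$?
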